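\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}_K}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ul}{\underline}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\argmax}{arg\,max}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Optimal Regret for Every Transition Function\\ in Online MDPs with Aggregate Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online finite-horizon Markov Decision Processes with adversarial losses and unknown dynamics, where the learner sees only her trajectory and its total loss. We determine the optimal regret against adaptive adversaries \emph{for each transition function separately}, up to logarithmic factors, once the number of episodes $K$ is polynomially large. For transition function $P$ and horizon $H$ it is $\wt\Theta(H\Psi(P)\sqrt K)$, where $\Psi(P)$ is the value of an explicit concave program. With $S$ states and $A$ actions, $\Psi(P)$ lies between $H\sqrt{A-1}$ and $H\sqrt{SA}$. One efficient algorithm attains this rate with high probability without knowing $P$, and the lower bound holds even for learners who know $P$.

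The same algorithm has small-loss, variance-dependent and gap-dependent guarantees. It is a policy optimization method with a doubly robust estimator, in which the first-order effect of the error in the learned dynamics telescopes over time.
\end{abstract}

\section{Introduction}

In many applications of Markov Decision Processes (MDPs), an agent takes a long sequence of actions and is then given one score for all of them. \citet{cohen2021} modeled this by \emph{online MDPs with aggregate bandit feedback}. The dynamics are fixed and unknown, an adversary sets the losses of each of $K$ episodes, and the feedback consists of the trajectory and the sum of the losses on it. Their main theorem gives an efficient algorithm with expected regret $\mathrm{poly}(H,S,A)\,\wt O(\sqrt K)$ against an oblivious adversary, where $H$ is the horizon, $S$ the number of states and $A$ the number of actions.

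Later work reduced the polynomial. \citet{lancewicki2025} evaluated the original bound as $\wt O(H^5S^6A^{5/2}\sqrt K)$, improved it to $\wt O(H^3S\sqrt{AK})$, and showed that some MDPs force regret of order $H^2\sqrt{SAK}$. \citet{levy2026} obtained $\wt O(H^3\sqrt{SAK})$. (We convert all bounds to $S$ states per time step.) These results describe the hardest MDP of a given size. They leave open how much regret is necessary in the MDP that the learner actually faces, and how much of it is due to not knowing the dynamics.

We answer both questions. Let $\mu^\pi(x)$ be the probability that policy $\pi$ visits the time-indexed state $x$ under the transition function $P$, and put
\begin{equation}\label{eq:psi}
\Psi(P)=\max_\pi\sum_{x,a}\sqrt{\mu^\pi(x)\,\pi(a\mid x)\,(1-\pi(a\mid x))}.
\end{equation}
We give an algorithm that does not know $P$ and has regret $\wt O(H\Psi(P)\sqrt K+\mathrm{poly}(H,S,A))$ against adaptive adversaries. We also show that, for every $P$, a learner who knows $P$ suffers $\wt\Omega(H\Psi(P)\sqrt K)$. Thus on every MDP, ignorance of the dynamics costs only logarithmic factors and an additive term.

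The difficulty is that loss estimates must be divided by visit probabilities, which depend on $P$. A learned model gives these with a relative error of order $\sqrt{\mathrm{poly}(H,S,A)/K}$. The resulting bias adds up to order $\sqrt K$, with a coefficient that can be much larger than $H\Psi(P)$. Our algorithm stores the latest observation made at each state and uses it as a control variate. The first-order part of the bias then becomes a telescoping sum with slowly varying weights. The remainder is quadratic in the model error, and its total grows only as $\log^2K$.

\subsection{Summary of Contributions}

\begin{itemize}
\item We give an efficient algorithm for unknown dynamics whose regret has leading term $\wt O(H\Psi(P)\sqrt K)$, with high probability and against adaptive adversaries (Theorem~\ref{thm:main}). This is at most $\wt O(H^2\sqrt{SAK})$, and can be smaller by a factor of $\sqrt S$.
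\item We prove a matching lower bound for every transition function (Theorem~\ref{thm:lower}).
\item We show that the same algorithm adapts to the loss of the best policy, to the variance of the feedback, and to the gaps of a stochastic instance (Corollary~\ref{cor:adapt}).
\end{itemize}
There are two limitations. Our additive term is a large polynomial, so the bound of \citet{levy2026}, which has none, is better for moderate $K$. Also, our lower bound uses an adaptive adversary, and we do not determine the rate for each $P$ against oblivious ones.

Section~\ref{sec:setup} states the results and derives the main theorem from a pathwise regret bound. Section~\ref{sec:alg} presents the algorithm behind that bound, and Section~\ref{sec:lower} proves the lower bound.

\subsection{Additional Related Work}

Aggregate feedback was first studied for stochastic losses by \citet{efroni2021}. \citet{lancewicki2025} observed that the total loss suffices to compare the actions at a state. We use the centered form of this statistic, introduced by \citet{maiti2025} for shortest paths in a known graph and by \citet{ito2025} for MDPs. The latter paper is the closest to our instance-dependent results. It identifies the factor $1-\pi(a\mid x)$ in the second moment, and for known dynamics it obtains a stochastic regret bound proportional to the sum of inverse gaps. For unknown dynamics, its bound has additional polynomial factors and a term inversely proportional to the smallest gap.

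When individual losses are observed, the optimal worst-case dependence on $S$ was obtained by \citet{kulkarni2026}, and the optimal worst-case rate by \citet{li2026} and \citet{zhang2026}. \citet{kulkarni2026} and \citet{li2026} use later episodes to correct an importance weight, and the latter fall back on a model when the policy has drifted. Our estimator has the same purpose but uses neither resampling nor likelihood ratios. \citet{lty2026} give data-dependent bounds in that feedback model.

Several of our tools are borrowed. Upper occupancy bounds come from \citet{jin2020}, dilated bonuses from \citet{luo2021}, and the weighted entropy from the experts literature \citep{chen2021}. Paying for changes of the learning rate with bonuses is due to \citet{dann2023}, whose virtual episodes are the model for our repair episodes. Our estimator is doubly robust in the sense of \citet{dudik2011}, with a stored last value as in SAGA \citep{defazio2014}. The lower bound uses noise shared by all losses, as in \citet{cohen2017}, and an adversary that withdraws a signal after a set number of visits, as in \citet{bacchiocchi2026}.

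\section{Preliminaries}

We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$. Throughout, $A,K\ge2$, $\delta\in(0,1)$, and
\[
d=HSA,\qquad \iota=10\log(dK/\delta),\qquad \cE=H^3d^5\iota^2 .
\]

\paragraph{Finite-Horizon MDPs.}
We absorb time into the state: layer $h\in[H]$ consists of the $S$ states $x=(h,s)$, so there are $d$ state-action pairs. An episode starts at a fixed state $x_1$ in layer 1. After action $a$ at $x$, the next state is drawn from the next layer according to $P(\cdot\mid x,a)$. The episode stops after $H$ actions. A loss function $\ell$ assigns a value in $[0,1]$ to each state, action and next state. A policy $\pi$ assigns a distribution $\pi(\cdot\mid x)$ over actions to each state. Its expected loss-to-go is denoted by $V^{\pi,\ell}(x)$, or by $Q^{\pi,\ell}(x,a)$ if the first action is $a$.

\paragraph{Occupancy Measures.}
Let $\mu^{\pi,P'}(x)$ be the sum, over all paths from $x_1$ to $x$, of the product of the entries of $\pi$ and $P'$ along the path. We allow $P'$ to be substochastic, and omit it when $P'=P$. The vectors $\mu^\pi(x,a)=\mu^\pi(x)\pi(a\mid x)$ are the \emph{occupancy measures} of $P$. They form a convex polytope. The value difference lemma \citep{evendar2009} states that
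\begin{equation}\label{eq:pdl}
V^{\pi,\ell}(x_1)-V^{\pi',\ell}(x_1)=\sum_{x,a}\mu^{\pi'}(x,a)\big(V^{\pi,\ell}(x)-Q^{\pi,\ell}(x,a)\big).
\end{equation}
The quantity under the square root in \eqref{eq:psi} is
\begin{equation}\label{eq:w}
w^\pi(x,a)=\varphi\Big(\mu^\pi(x,a),\sum_{a'\ne a}\mu^\pi(x,a')\Big),\qquad \varphi(s,t)=\frac{st}{s+t},\quad\varphi(0,0)=0 .
\end{equation}
On the nonnegative quadrant, $\varphi$ is concave, nondecreasing, homogeneous of degree one, and at most $\min\{s,t\}$. So \eqref{eq:psi} is a concave program over occupancy measures. The uniform policy and the Cauchy--Schwarz inequality give
\[
H\sqrt{A-1}\le\Psi(P)\le\sqrt A\,\max_\pi\sum_x\sqrt{\mu^\pi(x)}\le H\sqrt{SA}.
\]
Uniform transitions have $\Psi(P)\ge(H-1)\sqrt{S(A-1)}$. At the other extreme, if the $i$-th state of each layer is reached with probability $O(i^{-3})$ under all policies, then $\Psi(P)=O(H\sqrt A)$ for any $S$.

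\paragraph{Concentration.}
The two lemmas of this section are standard, and are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:conc}
Let $(\mathcal F_k)$ be a filtration, let $\E_k=\E[\,\cdot\mid\mathcal F_k]$, and let $X_k$ be $\mathcal F_{k+1}$-measurable for $k\in[K]$.
\begin{enumerate}
\item If $X_k\in[0,1]$, then with probability at least $1-2e^{-\iota}$, each of $\sum_kX_k$ and $\sum_k\E_kX_k$ is at most twice the other plus $2\iota$.
\item If $|\lambda X_k|\le\frac12$ for a fixed $\lambda>0$, then with probability at least $1-e^{-\iota}$ we have $\sum_k(\E_kX_k-X_k)\le\lambda\sum_kX_k^2+\iota/\lambda$.
\end{enumerate}
\end{lemma}

\paragraph{Online Mirror Descent with Weighted Entropy.}
Let $\Omega$ be the set of distributions over actions whose entries are all at least $1/(AK)$. For positive weights $\beta(a)$, which act as inverse learning rates, define the Bregman divergence
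\[
\KL_\beta(p\,\|\,\pi)=\sum_a\beta(a)\Big(p(a)\log\frac{p(a)}{\pi(a)}-p(a)+\pi(a)\Big).
\]

\begin{lemma}\label{lem:omd}
Let $\pi\in\Omega$, $f\in\mathbb R^A$ and $\pi^+=\argmax_{p\in\Omega}\{p\cdot f-\KL_\beta(p\,\|\,\pi)\}$. Suppose that
\[
s:=\frac{3\sum_a\pi(a)|f(a)|}{\min_a\beta(a)\pi(a)}\le\frac12 .
\]
Then $|\pi^+(a)/\pi(a)-1|\le s$ for all $a$, and for all $p\in\Omega$,
\[
(p-\pi)\cdot f\le\KL_\beta(p\,\|\,\pi)-\KL_\beta(p\,\|\,\pi^+)+\frac34\sum_a\frac{\pi(a)f(a)^2}{\beta(a)} .
\]
\end{lemma}

\section{Setup and Overview of Results}\label{sec:setup}

\subsection{Online MDPs with Aggregate Bandit Feedback}

In episode $k$ the learner chooses a policy $\pi_k$ and the adversary chooses a loss function $\ell_k$. The adversary is \emph{adaptive}: it may use $P$, the whole history and $\pi_k$. A trajectory is then drawn from $\pi_k$ and $P$. The learner observes it, together with a number $L_k\in[0,H]$ whose conditional mean, given the past, $\ell_k$ and the trajectory, is the total loss of the trajectory. The model of \citet{cohen2021} is the case of an oblivious adversary and noiseless $L_k$. The regret is
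\[
\Reg=\sum_{k=1}^KV^{\pi_k,\ell_k}(x_1)-L^\star,\qquad L^\star=\min_\pi\sum_{k=1}^KV^{\pi,\ell_k}(x_1).
\]
We let $\E_k$ condition on everything that precedes the $k$-th trajectory, including $\pi_k$ and $\ell_k$. We write $\mu_k=\mu^{\pi_k}$, and $\I_k(x)$, $\I_k(x,a)$ for the indicators of a visit in episode $k$.

\begin{theorem}\label{thm:main}
There is an algorithm, given only $H,S,A,K,\delta$, such that for every transition function $P$ and every adaptive adversary, with probability at least $1-\delta$,
\[
\Reg\lesssim\iota\,H\,\Psi(P)\sqrt K+H^3d^5\iota^2 .
\]
The algorithm runs in polynomial time per episode.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ such that the following holds for every transition function $P$ and every $K\ge Cd^2$. For any learner, even one who knows $P$, some adaptive adversary with noiseless feedback forces
\[
\E[\Reg]\ge c\,H\,\Psi(P)\sqrt K/\log K .
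\]
\end{theorem}

Take $\delta=1/K$ and recall that $\Psi(P)\ge H$. For $K\ge CH^2d^{10}$ the two bounds then agree up to a power of $\log K$, for all $P$ simultaneously. For smaller $K$ we can use $\min\{HK,\cE\}\le\iota H^2d^{5/2}\sqrt K$. So, up to logarithmic factors, Theorem~\ref{thm:main} improves on the bound of \citet{cohen2021} for every $K$.

\subsection{A Pathwise Regret Bound}

Let $m_k$ be the average of $L_1,\dots,L_{k-1}$, with $m_1=0$. Define the observable statistic
\begin{equation}\label{eq:g}
g_k(x,a)=\I_k(x)\,\big(\pi_k(a\mid x)-\I_k(x,a)\big)\,\frac{L_k-m_k}{H}\in[-1,1].
\end{equation}
All our upper bounds follow from the next theorem.

\begin{theorem}\label{thm:path}
With probability at least $1-\delta/2$, Algorithm~\ref{alg:main} satisfies
\[
\Reg\lesssim\iota H\sum_{x,a}\sqrt{\sum_kg_k(x,a)^2}+\iota\sqrt{H\sum_{k,x,a}|g_k(x,a)|}+\cE .
\]
\end{theorem}

\begin{corollary}\label{cor:adapt}
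With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies the bound of Theorem~\ref{thm:main} and all of the following.
\begin{enumerate}
\item $\Reg\lesssim\iota H\sqrt{SA\mathcal V}+\iota\sqrt K+\cE$, where $\mathcal V=\min_m\sum_k(L_k-m)^2$.
\item $\Reg=\wt O(\sqrt{H^3SAL^\star}+H^3d^5)$.
\item Let $\ell$ be a loss function with a unique optimal action $a^\star(x)$ at each state, and let $\gap(x,a)=Q^{a^\star,\ell}(x,a)-V^{a^\star,\ell}(x)$. Then $\Reg\lesssim U+\sqrt{U\mathcal Z}+\cE$, where
\[
U=\sum_x\sum_{a\ne a^\star(x)}\frac{H^2\iota^2}{\gap(x,a)},\qquad
\mathcal Z=\sum_k\max_\pi\big|V^{\pi,\ell_k}(x_1)-V^{\pi,\ell}(x_1)\big| .
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. I.i.d.\ losses with mean $\ell$ correspond to $\ell_k=\ell$ with noisy feedback, so that $\mathcal Z=0$. In that case (iii) matches the known-dynamics bound of \citet{ito2025} up to logarithmic factors and the gap-free term $\cE$. Some loss in the logarithm is unavoidable: even for bandits, $O(\log K)$ stochastic regret is incompatible with $\wt O(\sqrt K)$ expected regret against adaptive adversaries \citep{auer2016}.

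\subsection{From the Pathwise Bound to the Main Theorem}\label{sec:reduce}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $g_k(x,a)^2\le|g_k(x,a)|\le\I_k(x)|\pi_k(a\mid x)-\I_k(x,a)|$, and the last variable has conditional mean $2w^{\pi_k}(x,a)$. Apply Lemma~\ref{lem:conc}(i) to it for each pair, and also, for later use, to $L_k/H$. The failure probability is at most $2(d+1)e^{-\iota}\le\delta/2$. Theorem~\ref{thm:path} then gives
\begin{equation}\label{eq:wbound}
\Reg\lesssim\iota H\sum_{x,a}\sqrt{\sum_kw^{\pi_k}(x,a)}+\cE .
\end{equation}
The average of $\mu_1,\dots,\mu_K$ is the occupancy measure of some policy $\bar\pi$. By concavity of $\varphi$ we have $\sum_kw^{\pi_k}\le Kw^{\bar\pi}$, so the sum in \eqref{eq:wbound} is at most $\Psi(P)\sqrt K$. The running time is discussed in Appendix~\ref{app:impl}.
\end{proof}

\section{An Algorithm for Unknown Dynamics}\label{sec:alg}

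Put $r_k(x,a)=(V^{\pi_k,\ell_k}(x)-Q^{\pi_k,\ell_k}(x,a))/H\in[-1,1]$. By \eqref{eq:pdl}, the regret is a weighted sum of the local regrets $\sum_kr_k(x,a)$. Given a visit to $x$, the loss incurred before $x$ is independent of the action taken at $x$. Hence
\begin{equation}\label{eq:gmean}
\E_k\,g_k(x,a)=\mu_k(x)\,\pi_k(a\mid x)\,r_k(x,a),\qquad\text{and also}\qquad\sum_ag_k(x,a)=0 .
\end{equation}
We must estimate $r_k$ from $g_k$ without knowing $\mu_k(x)$. Below we drop the arguments $x$ and $a$ when they are fixed; $\mu_k$ and $\I_k$ then stand for $\mu_k(x)$ and $\I_k(x)$.

\subsection{Estimation via the Last Observation}

Let $n_k(x,a)$ be the largest power of two not exceeding the number of visits to $(x,a)$ before episode $k$, or $0$ if there were none. Let $\wh P_k(\cdot\mid x,a)$ be the empirical distribution of the first $n_k(x,a)$ transitions from $(x,a)$, or uniform if $n_k(x,a)=0$. Put $\sigma_k(x,a)=\sqrt{\iota/\max\{1,n_k(x,a)\}}$. The confidence set $\cP_k$ consists of the transition functions $P'$ with
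\[
\Big|\sqrt{P'(y\mid x,a)}-\sqrt{\wh P_k(y\mid x,a)}\Big|\le\sigma_k(x,a)\qquad\text{for all }x,a,y.
\]
Each of them dominates $\ul P_k=(\sqrt{\wh P_k}-\sigma_k)_+^2$ entrywise. Define
\begin{equation}\label{eq:u}
\begin{aligned}
u_k(x)&=\frac1K+\max_{P'\in\cP_k}\mu^{\pi_k,P'}(x),&\qquad \ul u_k(x)&=\mu^{\pi_k,\ul P_k}(x),\\
\epsilon_k(x)&=1-\ul u_k(x)/u_k(x),& q_k(x,a)&=u_k(x)\pi_k(a\mid x).
\end{aligned}
\end{equation}
The true relative error $e_k(x)=1-\mu_k(x)/u_k(x)$ is unknown, but $0\le e_k\le\epsilon_k\le1$ whenever $P\in\cP_k$.

The algorithm divides time into \emph{phases}, in which the confidence set is fixed and the policy moves little. It stores in $z_k(x,\cdot)$ the vector $g_j(x,\cdot)$ from the latest earlier visit $j$ to $x$ in the current phase, or zero if there is none. Our estimator is
\begin{equation}\label{eq:est}
\wh r_k=\frac{z_k}{\pi_k}+\frac{D_k}{q_k},\qquad\text{where}\qquad D_k=g_k-\I_kz_k .
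\end{equation}
The important feature is that $D_k$ is also the increment of the stored value. The size of the estimator is controlled by
\begin{equation}\label{eq:v}
v_k=|g_k|+(u_k+\I_k)|z_k|\le4 ,
\end{equation}
since $|D_k|\le v_k$ and $q_k|\wh r_k|\le v_k$. By \eqref{eq:gmean}, $\sum_a\pi_k(a\mid x)\wh r_k(x,a)=0$.

\subsection{Policy Optimization with Adaptive Learning Rates}

Algorithm~\ref{alg:main} runs mirror descent at each state, with a separate inverse learning rate $\beta_k(x,a)$ for each pair. We write $\Delta\beta_k=\beta_{k+1}-\beta_k\ge0$. When some learning rate is too large for the update to be stable, the algorithm ignores the feedback and spends a \emph{repair} episode on reducing that rate. The other episodes are \emph{regular}, and $\cR$ denotes their set. The bonus $b_k$ pays for the local regret and the estimation error, and $B_k$ propagates it to earlier layers.

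\begin{algorithm}[ht]
\caption{Policy Optimization with Last-Observation Control Variates}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{init:} $\Lambda=200H^2d^4$, $\kappa=1/(200H\iota)$, $\pi_1$ uniform, $\beta_1\equiv\Lambda$, $z_1\equiv0$; open a phase.
\FOR{$k=1,\dots,K$}
\STATE \textbf{compute} the quantities in \eqref{eq:u}, and $\omega_k=\min_{x,a}\beta_k(x,a)q_k(x,a)$.
\STATE \textbf{play} $\pi_k$ and observe the trajectory and $L_k$.
\IF{$\omega_k\ge\Lambda$ (regular episode)}
\STATE \textbf{compute} $\wh r_k,D_k,v_k$ by \eqref{eq:est} and \eqref{eq:v}.
\STATE \textbf{set} $z_{k+1}=z_k+D_k$ and $\beta_{k+1}=\beta_k+v_k^2/(\iota q_k^2\beta_k)$.
\STATE \textbf{set} $\rho_k=(2u_k\epsilon_k^2+3\epsilon_kJ_k)/q_k$, where $J_k(x)$ indicates the first visit to $x$ in this phase.
\ELSE
\STATE \textbf{set} $\wh r_k=v_k=\rho_k=0$.
\STATE \textbf{obtain} $\beta_{k+1}$ from $\beta_k$ by multiplying one entry that attains $\omega_k$ by $1+\kappa$.
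\ENDIF
\STATE \textbf{set} $b_k(x,a)=7\iota\,\Delta\beta_k(x,a)+2\iota\sum_{a'}\pi_k(a'\mid x)\Delta\beta_k(x,a')+\rho_k(x,a)$.
\STATE \textbf{compute} backwards over the layers, with $W_k=0$ after layer $H$:
\[
B_k(x,a)=b_k(x,a)+\Big(1+\frac1H\Big)\max_{P'\in\cP_k}\sum_yP'(y\mid x,a)W_k(y),\quad W_k(x)=\sum_a\pi_k(a\mid x)B_k(x,a).
\]
\STATE \textbf{update} $\pi_{k+1}(\cdot\mid x)=\argmax_{p\in\Omega}\big\{p\cdot(\wh r_k+B_k)(x,\cdot)-\KL_{\beta_k(x,\cdot)}(p\,\|\,\pi_k(\cdot\mid x))\big\}$ for all $x$.
\STATE \textbf{set} $\tau_k=\max_{x,a}|\log(\pi_{k+1}(a\mid x)/\pi_k(a\mid x))|$.
\IF{$k\notin\cR$, or $n_{k+1}\ne n_k$, or the sum of $\tau_j$ over this phase exceeds $1/(6H)$}
\STATE \textbf{reset} $z_{k+1}\equiv0$ and open a new phase at episode $k+1$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first outline the analysis. The complete proof is in Appendix~\ref{app:path}.

\begin{proof}[Proof of Theorem~\ref{thm:path} (sketch)]
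Lemma~\ref{lem:identity} below splits $r_k-\wh r_k$ into a martingale difference, a first-order bias and a second-order bias. The martingale and the regret of mirror descent are covered by the terms of $b_k$ that involve $\Delta\beta_k$. By Lemma~\ref{lem:telescope}, the first-order bias is charged only once per phase, so both biases are covered by $\rho_k$.

The recursion for $B_k$ then bounds the regret by $O(H)\sum_{k,x,a}q_kb_k$ plus lower-order terms. In this sum, the learning rates contribute the first term of the theorem and the second-order bias contributes $O(d^3\iota^2)$. The first-order bias contributes $O(d^2\iota\sqrt M)$, where $M$ is the number of phases. In a regular episode the movement of the policy is inversely proportional to $\Lambda$. Our choice of $\Lambda$ therefore makes $M$ small enough to cancel the factor $d^2$. A large $\Lambda$ affects only the additive term.
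\end{proof}

\begin{lemma}\label{lem:identity}
Let $k\in\cR$, suppose that $P\in\cP_k$, and put $X_k=(1+e_k)D_k/q_k$. Then for every pair,
\[
r_k-\wh r_k\le(\E_kX_k-X_k)+\frac{e_kD_k}{q_k}+\frac{2u_k\epsilon_k^2}{q_k}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gmean}, $\E_kD_k=\mu_k(\pi_kr_k-z_k)$. Since $\mu_k/u_k=1-e_k$, this gives $\E_kX_k=(1-e_k^2)(r_k-z_k/\pi_k)$. Therefore
\[
r_k-\wh r_k=\E_kX_k-\frac{D_k}{q_k}+e_k^2\Big(r_k-\frac{z_k}{\pi_k}\Big).
\]
Now substitute $D_k/q_k=X_k-e_kD_k/q_k$, and use $|r_k-z_k/\pi_k|\le2/\pi_k=2u_k/q_k$.
\end{proof}

The next lemma is deterministic, so it is unaffected by the adaptivity of the adversary.

\begin{lemma}\label{lem:telescope}
If $P\in\cP_k$ for all $k$, then $\sum_{k\in\cR}e_kD_k/q_k\le\sum_{k\in\cR}3\epsilon_kJ_k/q_k$ for every pair.
\end{lemma}

\begin{proof}
Fix a pair $(x,a)$ and a phase. Only the last episode of a phase can be a repair episode. If no regular episode of the phase visits $x$, it contributes nothing to either side. Otherwise let $i$ be the first visit and $j$ the last regular episode. We have $D_k=0$ before $i$, and each partial sum $\sum_{t=i}^kD_t$ is a stored value, so it lies in $[-1,1]$. Put $\chi_k=e_k/q_k\ge0$. Summation by parts gives
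\begin{equation}\label{eq:abel}
\sum_{k=i}^j\chi_kD_k\le\chi_j+\sum_{k=i}^{j-1}|\chi_{k+1}-\chi_k| .
\end{equation}
Write $\chi_k=f_k-f_k'$, where
\[
f_k=\frac{u_k-\ul u_k}{u_k^2\pi_k}=\frac{\epsilon_k}{q_k},\qquad f'_k=\frac{\mu_k-\ul u_k}{u_k^2\pi_k}\in[0,f_k].
\]
Within the phase, $\cP_k$ and $\ul P_k$ are fixed. For $P'\in\cP_k$ we have $P'\ge\ul P_k$. So both $\mu^{\pi,P'}(x)$ and $\mu^{\pi,P'}(x)-\mu^{\pi,\ul P_k}(x)$ are polynomials in $\pi$ with nonnegative coefficients and degree at most $H-1$. From $\pi_k$ to $\pi_{k+1}$ they change by a factor between $e^{-(H-1)\tau_k}$ and $e^{(H-1)\tau_k}$. Maximizing over $P'$ and adding $1/K$ preserve this property, so it holds for $u_k$, $u_k-\ul u_k$ and $\mu_k-\ul u_k$. Hence $f_k$ and $f'_k$ change by factors between $e^{-3H\tau_k}$ and $e^{3H\tau_k}$.

Let $s_k=3H\sum_{t=i}^{k-1}\tau_t$. The phase did not end before episode $j$, so $s_j\le\frac12$. We obtain $\chi_j\le\sqrt e\,f_i$ and
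\[
|\chi_{k+1}-\chi_k|\le2f_k(e^{3H\tau_k}-1)\le2f_i(e^{s_{k+1}}-e^{s_k}).
\]
Thus \eqref{eq:abel} is at most $(3\sqrt e-2)f_i\le3\epsilon_i/q_i$. Summing over the phases proves the lemma.
\end{proof}

\section{A Lower Bound for Every Transition Function}\label{sec:lower}

The adversary hides a small Gaussian signal at each pair, and removes it before the learner has made enough visits to identify it. Maximality in \eqref{eq:psi} implies that the learner cannot trigger the removal of most signals. A policy chosen in hindsight profits from the rest.

Fix a maximizer $\pi$ in \eqref{eq:psi}, and write $\mu=\mu^\pi$, $w=w^\pi$, $\Psi=\Psi(P)$. In this section $j$ denotes a state-action pair. Let
\[
E=\{(x,a):\ \pi(a\mid x)\le\tfrac12,\ \mu(x,a)\ge H^2/K\}.
\]
On $E$ we have $\mu/2\le w\le\mu$.

\begin{lemma}\label{lem:cover}
Let $K\ge10^4d^2$, let $\nu$ be an occupancy measure of $P$, and let $F=\{j\in E:\nu(j)\ge35\mu(j)\}$. Then $\sum_{j\in E\setminus F}\sqrt{w(j)}\ge0.3\,\Psi$.
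\end{lemma}

\begin{proof}
If $\pi(a\mid x)>\frac12$, then $w(x,a)\le\sum_{a'\ne a}\mu(x,a')\le2\sum_{a'\ne a}w(x,a')$. So the pairs with $\pi(a\mid x)\le\frac12$ contribute at least $\Psi/(1+\sqrt2)\ge0.41\Psi$ to \eqref{eq:psi}. Those with $\mu<H^2/K$ contribute at most $dH/\sqrt K\le0.01\Psi$. Hence $\sum_E\sqrt w\ge0.4\Psi$.

Let $t=1/35$, and let $w'$ be given by \eqref{eq:w} for the occupancy measure $(\mu+t\nu)/(1+t)$. By monotonicity and homogeneity of $\varphi$, we have $(1+t)w'\ge w$ everywhere. On $F$ we have $(1+t)w'\ge\frac43w$, because $\varphi(2s,s')\ge\frac43\varphi(s,s')$ for $s\le s'$. Maximality of $\pi$ gives
\[
\sqrt{1+t}\;\Psi\ge\Psi+\big(\sqrt{4/3}-1\big)\sum_F\sqrt w .
\]
Therefore $\sum_F\sqrt w\le7\cdot\frac t2\Psi=0.1\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first allow real-valued losses, and extend the learner arbitrarily to feedback outside $[0,H]$. Let $\xi(j)$ for $j\in E$ and $Z_k$ for $k\in[K]$ be independent standard Gaussians. Set
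\[
\eta=\frac1{16\sqrt{\log K}},\qquad\theta=\frac1{90(72+\sqrt{2\log K})},\qquad\gamma(j)=\frac{\theta}{\sqrt{71K\mu(j)}}\le\frac1H .
\]
A pair $j\in E$ is \emph{live} in episode $k$ if it was visited fewer than $\lceil70K\mu(j)\rceil$ times before that episode. The losses do not depend on the next state. They are
\[
\ell_k(j)=\tfrac12+\eta Z_k-\eta H\gamma(j)\xi(j)\quad\text{if $j$ is live},\qquad \ell_k(j)=\tfrac12+\eta Z_k\quad\text{for all other pairs}.
\]
Let $T(j)$ be the number of episodes in which $j$ is live, and let $N(j)\le71K\mu(j)$ be the number of visits to $j$ in those episodes. The term $\frac12+\eta Z_k$ cancels in the regret. So for any random policy $\pi'$, with occupancy measure $\mu'$,
\begin{equation}\label{eq:lb}
\E[\Reg]\ge\eta H\sum_{j\in E}\gamma(j)\,\E\big[\xi(j)\big(T(j)\mu'(j)-N(j)\big)\big].
\end{equation}

\emph{The posterior.}
Let $\mathcal D$ consist of the learner's randomness, the trajectories and the feedback. It determines $T$ and $N$. Let $\phi_k(j)=\gamma(j)$ if $j$ is live and visited in episode $k$, and $\phi_k(j)=0$ otherwise. The feedback is equivalent to $\phi_k\cdot\xi-Z_k$. Given the earlier data, each trajectory is independent of $\xi$. By Bayes' rule, the law of $\xi$ given $\mathcal D$ is thus Gaussian, with some mean $\bar\xi$ and covariance $\Sigma=(I+\Phi)^{-1}$, where $\Phi=\sum_k\phi_k\phi_k^{\mathsf T}$.

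We have $0\preceq I-\Sigma\preceq\Phi$ and $\Phi_{jj}=\gamma(j)^2N(j)\le\theta^2$. In particular $\E\,\bar\xi(j)^2=1-\E\,\Sigma_{jj}\le\theta^2$, and so
\begin{equation}\label{eq:learner}
\E[\xi(j)N(j)]=\E[\bar\xi(j)N(j)]\le71\,\theta K\mu(j).
\end{equation}

\emph{The comparator.}
Given $\mathcal D$, draw $Y\sim\mathcal N(0,I-\Sigma)$ independently of $\xi$, and put $\xi'=\xi-\bar\xi+Y$. Then $\xi'$ is a standard Gaussian vector independent of $\mathcal D$. Let $s(j)$ be the sign of $\xi'(j)$ on $E$ and zero elsewhere. Define the policy
\[
\pi'(a\mid x)=\pi(a\mid x)\Big(1+\tfrac12s(x,a)-\tfrac12\sum_{a'}\pi(a'\mid x)s(x,a')\Big).
\]
Its action distributions at different states are independent, with means $\pi(\cdot\mid x)$, and $\mu'(x)$ depends only on earlier layers. Hence, for $j\in E$,
\[
\E[\mu'(j)\mid\mathcal D]=\mu(j),\qquad\E[\xi'(j)\mu'(j)\mid\mathcal D]=\tfrac12w(j)\,\E|\xi'(j)|\ge\tfrac13w(j).
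\]
Given $\mathcal D$, the variable $\mu'(j)/\mu(j)$ is a probability density bounded by $K$, and $Y(j)$ is a centered Gaussian of variance at most $\theta^2$. By Jensen's inequality, for all $\lambda>0$,
\[
\exp\Big(\lambda\,\E\Big[Y(j)\frac{\mu'(j)}{\mu(j)}\Bigm|\mathcal D\Big]\Big)\le Ke^{\lambda^2\theta^2/2}.
\]
Optimizing over $\lambda$ gives $\E[Y(j)\mu'(j)\mid\mathcal D]\le\theta\mu(j)\sqrt{2\log K}$. Since $\xi=\xi'+\bar\xi-Y$ and $0\le T(j)\le K$,
\begin{equation}\label{eq:comp}
\E[\xi(j)T(j)\mu'(j)]\ge\tfrac13w(j)\,\E T(j)-\theta K\mu(j)\big(1+\sqrt{2\log K}\big).
\end{equation}

\emph{Many signals survive.}
Apply Lemma~\ref{lem:cover} to $\nu=\frac1K\E\sum_k\mu_k$. A pair $j\in E\setminus F$ has at most $35K\mu(j)$ expected visits. By Markov's inequality it stays live throughout with probability at least $\frac12$, so $\E T(j)\ge K/2$. Substitute \eqref{eq:learner} and \eqref{eq:comp} into \eqref{eq:lb}, and use $\mu\le2w$ on $E$:
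\[
\E[\Reg]\ge\eta\theta H\sqrt{\frac K{71}}\Big(\frac{0.3\,\Psi}{6\sqrt2}-\theta\big(72+\sqrt{2\log K}\big)\sqrt2\,\Psi\Big)\ge\frac{\eta\theta H\Psi}{60}\sqrt{\frac K{71}} .
\]
This has the claimed order.

\emph{Bounded losses.}
The actual adversary clips the losses to $[0,1]$. Run both games with the same randomness. They coincide unless some $|Z_k|$ or $|\xi(j)|$ exceeds $4\sqrt{\log K}$, which has probability at most $2(K+d)K^{-8}\le4K^{-7}$. In absolute value, the clipped regret is at most $HK$. The unclipped regret is at most $2HK\|\xi\|_\infty$, whose second moment is at most $4H^2K^3$. By Cauchy--Schwarz, the two expected regrets differ by at most $8H/K^2$. Since $\Psi\ge1$, this is at most half of the bound above when $C$ is large enough.
\end{proof}

\appendix

\section{Deferred Proofs}

\subsection{Proofs of Lemmas~\ref{lem:conc} and~\ref{lem:omd}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
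On $[0,1]$ we have $e^t\le1+2t$ and $e^{-t}\le1-t/2$. On $[-\frac12,\frac12]$ we have $e^{-t-t^2}\le1-t$. So, under the respective assumptions, each of
\[
e^{X_k-2\E_kX_k},\qquad e^{\E_kX_k/2-X_k},\qquad e^{\lambda(\E_kX_k-X_k)-\lambda^2X_k^2}
\]
has conditional mean at most one. Apply Markov's inequality to the products over $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:omd}]
Let $G(p)=(p-\pi)\cdot f-\KL_\beta(p\,\|\,\pi)$ and $t(a)=p(a)/\pi(a)-1$. We have $(1+t)\log(1+t)-t\ge t^2/3$ for $|t|\le1$. So whenever $\|t\|_\infty\le1$,
\begin{equation}\label{eq:G}
G(p)\le\sum_a\pi(a)\Big(f(a)t(a)-\tfrac13\beta(a)t(a)^2\Big)\le\frac34\sum_a\frac{\pi(a)f(a)^2}{\beta(a)}.
\end{equation}
If also $G(p)\ge0$, the first inequality forces $\|t\|_\infty\le s$. By concavity, $G\ge0$ on the segment from $\pi$ to $\pi^+$. This segment therefore contains no point with $\|t\|_\infty=1$, and so $\|t\|_\infty\le s$ at $\pi^+$.

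First-order optimality of $\pi^+$ and the three-point identity for Bregman divergences give
\[
(p-\pi^+)\cdot f\le\KL_\beta(p\,\|\,\pi)-\KL_\beta(p\,\|\,\pi^+)-\KL_\beta(\pi^+\,\|\,\pi).
\]
Add $(\pi^+-\pi)\cdot f$ to both sides and bound $G(\pi^+)$ by \eqref{eq:G}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}\label{app:path}

Define the cost of the bonus in episode $k$ by
\begin{equation}\label{eq:c}
c_k=\sum_{x,a}q_kb_k=\sum_{x,a}\big(9\iota\,q_k\Delta\beta_k+q_k\rho_k\big).
\end{equation}
We begin with properties that hold on every run.

\begin{lemma}\label{lem:det}
For all episodes, states and actions:
\begin{enumerate}
\item $\Lambda\le\beta_{k+1}\le3AK^3\Lambda\le e^\iota\Lambda$, and there are at most $400dH\iota^2$ repair episodes in total.
\item $u_k(x)W_k(x)\le3c_k$.
\item $c_k\le\omega_k/(20H)$ and $B_k/\beta_k\le2/(3H)$.
\item Every policy update satisfies the assumption of Lemma~\ref{lem:omd}. If $k\in\cR$, then $\tau_k\le6(\sum_{x,a}v_k+3c_k)/\Lambda$.
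\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $q_k\ge1/(AK^2)$. An entry is repaired only when it is below $\Lambda/q_k$, so it is at most $2AK^2\Lambda$ afterwards. A regular episode adds at most $16/(\iota q_k\Lambda)\le AK^2$. This proves the upper bound. Each entry is therefore repaired at most $\iota/\log(1+\kappa)\le400H\iota^2$ times.

(ii) The set $\cP_k$ is a product over state-action pairs, so one $P''\in\cP_k$ attains all the maxima in the recursion for $B_k$. Let $p(y)$ be the probability of visiting $y$ under $\pi_k$ and $P''$ when starting from $x$. Unrolling the recursion gives
\[
W_k(x)\le3\sum_{y,a}p(y)\pi_k(a\mid y)b_k(y,a).
\]
The transition function that equals the maximizer in $u_k(x)$ before the layer of $x$, and equals $P''$ from that layer on, also lies in $\cP_k$. Hence $u_k(x)p(y)\le u_k(y)$, and the claim follows.

(iii) In a regular episode, each summand of \eqref{eq:c} is at most $144/\Lambda+4+3\le8$. So $c_k\le8d\le\omega_k/(20H)$. In a repair episode, $c_k=9\iota\kappa\omega_k\le\omega_k/(20H)$. By (ii), $B_k/\beta_k=q_kB_k/(q_k\beta_k)\le3c_k/\omega_k\le2/(3H)$.

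(iv) Multiply the numerator and denominator of $s$ in Lemma~\ref{lem:omd} by $u_k(x)$. By \eqref{eq:v} and (ii),
\[
s\le\frac{3\big(\sum_av_k(x,a)+3c_k\big)}{\omega_k}\le\frac{12A}{\Lambda}+\frac9{20}\le\frac12,
\]
where we used (iii) and the fact that $v_k=0$ when $\omega_k<\Lambda$. Finally, $|\log(1+t)|\le2|t|$ for $|t|\le\frac12$.
\end{proof}

The \emph{good event} is the intersection of the following three events.
\begin{itemize}
\item[(G1)] $P\in\cP_k$ for all $k\in[K]$.
\item[(G2)] For every pair, the conclusion of Lemma~\ref{lem:conc}(i) holds for each of the four sequences
\[
\frac{\I_k(x,a)}{\max\{1,n_k(x,a)\}},\qquad\I_k(x)\epsilon_k(x)^2,\qquad\I_k(x)|z_k(x,a)|,\qquad\I_k(x)z_k(x,a)^2 .
\]
\item[(G3)] For every pair and every $\lambda=2^{-i}/\Lambda$ with integer $0\le i<3AK^3$, the conclusion of Lemma~\ref{lem:conc}(ii) holds for the sequence $X_k\,\I\{k\in\cR,\ P\in\cP_k,\ \lambda\beta_k\le1\}$, with $X_k$ as in Lemma~\ref{lem:identity}.
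\end{itemize}
The indicator in (G3) is determined before the $k$-th trajectory is drawn. When it equals one, $|\lambda X_k|\le4/(\beta_kq_k)\le\frac12$, so the lemma applies.

For (G1), view the successive transitions from each pair as read from an i.i.d.\ list. The Bernoulli relative entropy of $\wh p$ with respect to $p$ is at least $(\sqrt{\wh p}-\sqrt p)^2$. By the Chernoff bound, the mean $\wh p$ of $n$ samples thus satisfies $|\sqrt{\wh p}-\sqrt p|\le\sqrt{\iota/n}$ except with probability $2e^{-\iota}$. Pairs with $n_k=0$ impose no constraint. Altogether, the good event fails with probability at most $(2d^2K+8d+3d^2K^3)e^{-\iota}\le\delta/2$. We assume from now on that it holds.

The next lemma shows that the squared model error has a small total.

\begin{lemma}\label{lem:second}
For every state $x$, both $\sum_ku_k(x)\epsilon_k(x)^2$ and $\sum_k\I_k(x)\epsilon_k(x)^2$ are $\lesssim d^2\iota^2$.
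\end{lemma}

\begin{proof}
Fix $k$, $P'\in\cP_k$ and $t\in(0,1]$. Entrywise,
\[
P'\le\big(\sqrt{\ul P_k}+2\sigma_k\big)^2\le(1+t/H)\ul P_k+8H\sigma_k^2/t .
\]
Let $P^0=\min\{P',(1+t/H)\ul P_k\}$. Then $\mu^{\pi_k,P^0}\le e^t\ul u_k\le(1+2t)\ul u_k\le3\mu_k$ at every state.

Run $\pi_k$ in $P'$, and mark each transition taken with probability $1-P^0/P'$. The probability of reaching $x$ without a mark is $\mu^{\pi_k,P^0}(x)$. The probability that the first mark occurs on leaving $(y,a)$ is at most $3\mu_k(y,a)\cdot8HS\sigma_k(y,a)^2/t$. Maximizing over $P'$, we get
\[
\epsilon_ku_k=u_k-\ul u_k\le2tu_k+\frac{\zeta_k}t,\qquad\text{where}\quad\zeta_k=\frac1K+24HS\sum_{y,a}\mu_k(y,a)\sigma_k(y,a)^2 .
\]
The choice $t=\epsilon_k/4>0$ gives $u_k\epsilon_k^2\le8\zeta_k$.

For every pair, $\sum_k\I_k(y,a)/\max\{1,n_k(y,a)\}\le2+\log_2K$. So (G2) gives $\sum_k\mu_k(y,a)\sigma_k(y,a)^2\lesssim\iota^2$, and hence $\sum_k\zeta_k\lesssim d^2\iota^2$. This proves the first claim. The second follows from (G2) and $\mu_k\le u_k$.
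\end{proof}

The control variate does not increase the total size of the estimates by more than a constant factor and an additive term.

\begin{lemma}\label{lem:v}
For every pair and $p\in\{1,2\}$, we have $\sum_kv_k^p\lesssim\sum_k|g_k|^p+d^2\iota^2$.
\end{lemma}

\begin{proof}
Since $u_k\le2$, we have $v_k^p\lesssim|g_k|^p+\I_k|z_k|^p+u_k|z_k|^p$. A stored value is overwritten or erased no later than the next visit to $x$, so $\sum_k\I_k|z_k|^p\le\sum_k|g_k|^p$. Considering $\epsilon_k\le\frac12$ and $\epsilon_k>\frac12$ separately shows that $u_k\le2\mu_k+4u_k\epsilon_k^2$. By (G2) and Lemma~\ref{lem:second}, it follows that $\sum_ku_k|z_k|^p\lesssim\sum_k\I_k|z_k|^p+d^2\iota^2$.
\end{proof}

Next we bound the regret by the cost of the bonuses.

\begin{lemma}\label{lem:bonus}
$\Reg\lesssim H\sum_{k\in\cR}c_k+\cE$.
\end{lemma}

\begin{proof}
Fix a pair. By Lemma~\ref{lem:det}(i), some $\lambda$ in (G3) satisfies $\beta_{K+1}\le1/\lambda<2\beta_{K+1}$. For this $\lambda$ the indicator in (G3) equals one on all of $\cR$, and there $\lambda X_k^2\le4v_k^2/(q_k^2\beta_k)=4\iota\Delta\beta_k$. Hence $\sum_{k\in\cR}(\E_kX_k-X_k)\le6\iota\beta_{K+1}$. With Lemmas~\ref{lem:identity} and~\ref{lem:telescope}, this gives
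\begin{equation}\label{eq:error}
\sum_{k\in\cR}(r_k-\wh r_k)\le6\iota\Lambda+\sum_k(6\iota\Delta\beta_k+\rho_k).
\end{equation}

Now fix a state $x$ and $p\in\Omega$, and regard all quantities as vectors indexed by actions. We sum Lemma~\ref{lem:omd} over all episodes, with $f=\wh r_k+B_k$. The initial divergence is at most $\iota\Lambda$. Since $1/(AK)\le\pi_{k+1}\le2\pi_k$, the change of weights costs
\[
\KL_{\beta_{k+1}}(p\,\|\,\pi_{k+1})-\KL_{\beta_k}(p\,\|\,\pi_{k+1})\le(\iota p+2\pi_k)\cdot\Delta\beta_k .
\]
By $q_k|\wh r_k|\le v_k$ and Lemma~\ref{lem:det}(iii), the quadratic term is at most
\[
\frac32\sum_a\frac{\pi_k(\wh r_k^2+B_k^2)}{\beta_k}\le\frac32\iota\,\pi_k\cdot\Delta\beta_k+\frac{W_k(x)}H .
\]
Using $\pi_k\cdot\wh r_k=0$ and $\iota\ge4$, we obtain
\[
\sum_kp\cdot\wh r_k\le\iota\Lambda+\sum_k\Big((\iota p+2\iota\pi_k)\cdot\Delta\beta_k-p\cdot B_k+\big(1+\tfrac1H\big)W_k(x)\Big).
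\]
Add the $p$-average of \eqref{eq:error}. By the definitions of $b_k$ and $B_k$, and by (G1),
\begin{align}
\sum_{k\in\cR}p\cdot r_k&\le7\iota\Lambda+\sum_k\Big(p\cdot(b_k-B_k)+\big(1+\tfrac1H\big)W_k(x)\Big)\notag\\
&\le7\iota\Lambda+\big(1+\tfrac1H\big)\sum_k\Big(W_k(x)-\sum_{a,y}p(a)P(y\mid x,a)W_k(y)\Big).\label{eq:local}
\end{align}
This holds for all $x$ and $p$ simultaneously, so $p$ may be chosen in hindsight.

Let $\pi^\circ$ be an optimal policy in hindsight, mixed at each state with weight $1/K$ of the uniform distribution. Its action distributions lie in $\Omega$, and its total loss is at most $L^\star+H^2$. Take $p=\pi^\circ(\cdot\mid x)$ in \eqref{eq:local}, multiply by $\mu^{\pi^\circ}(x)$, and sum over $x$. The weights sum to $H$. For each $k$ the last parenthesis telescopes to $W_k(x_1)$, which is at most $3c_k$ because $u_k(x_1)\ge1$. Use \eqref{eq:pdl} in regular episodes and the trivial bound $H$ in repair episodes to get
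\[
\frac{\Reg}H\le H+(K-|\cR|)+7H\iota\Lambda+6\sum_kc_k .
\]
By Lemma~\ref{lem:det}, there are at most $400dH\iota^2$ repair episodes, and each has $c_k\le\Lambda/H$. The claim follows since $Hd\iota^2\Lambda=200\,\cE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Write
\[
\mathcal C=\sum_{k\in\cR}c_k,\qquad\Gamma_1=\sum_{k,x,a}|g_k|,\qquad\Gamma_2=\sum_{x,a}\sqrt{\sum_kg_k^2},
\]
and let $M$ be the number of phases. We bound the two parts of \eqref{eq:c} for a fixed pair.

In regular episodes $\Delta\beta_k\le\beta_k$, so $\sum_{k\in\cR}\Delta\beta_k/\beta_k\le2\log(\beta_{K+1}/\Lambda)\le2\iota$. By the update rule, Cauchy--Schwarz and Lemma~\ref{lem:v},
\[
\sum_{k\in\cR}\iota q_k\Delta\beta_k=\sum_{k\in\cR}v_k\sqrt{\frac{\iota\Delta\beta_k}{\beta_k}}\le\iota\sqrt{2\sum_kv_k^2}\lesssim\iota\sqrt{\sum_kg_k^2}+d\iota^2 .
\]
Next, $J_k\le\I_k$ and $\sum_{k\in\cR}J_k\le M$. By Cauchy--Schwarz and Lemma~\ref{lem:second},
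\[
\sum_{k\in\cR}q_k\rho_k\le2\sum_ku_k\epsilon_k^2+3\sqrt{M\sum_k\I_k\epsilon_k^2}\lesssim d^2\iota^2+d\iota\sqrt M .
\]
Summing over the $d$ pairs,
\begin{equation}\label{eq:C}
\mathcal C\lesssim\iota\Gamma_2+d^3\iota^2+d^2\iota\sqrt M .
\end{equation}

It remains to count phases. The counts $n_k$ change at most $d(1+\log_2K)$ times. A completed phase that is ended neither by such a change nor by a repair consists of regular episodes, whose $\tau_k$ sum to more than $1/(6H)$. Lemmas~\ref{lem:det} and~\ref{lem:v} therefore give
\[
M\lesssim dH\iota^2+\frac H\Lambda\big(\Gamma_1+d^3\iota^2+\mathcal C\big)\lesssim d^2\iota^2+\frac{\Gamma_1+\mathcal C}{Hd^4}.
\]
Substituting into \eqref{eq:C} yields $\mathcal C\lesssim\iota\Gamma_2+\iota\sqrt{\Gamma_1/H}+d^3\iota^2+\iota\sqrt{\mathcal C}$. By the AM--GM inequality, the last term can be absorbed at the price of $O(\iota^2)$. Lemma~\ref{lem:bonus} now gives the theorem.
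\end{proof}

\subsection{Proof of Corollary~\ref{cor:adapt}}\label{app:cor}

\begin{proof}
We work on the event used in Section~\ref{sec:reduce}. Each episode visits $H$ states, so \eqref{eq:g} gives $\sum_{x,a}g_k^2\le2(L_k-m_k)^2/H$ and $\sum_{x,a}|g_k|\le2|L_k-m_k|$. The usual recursion for the sample variance gives $\mathcal V=\sum_k\frac{k-1}k(L_k-m_k)^2$, and thus $\sum_k(L_k-m_k)^2\le H^2+2\mathcal V$. By Theorem~\ref{thm:path} and Cauchy--Schwarz,
\begin{equation}\label{eq:var}
\Reg\lesssim\iota H\sqrt{SA\mathcal V}+\iota\sqrt{H\sum_k|L_k-m_k|}+\cE .
\end{equation}

(i) Use $H|L_k-m_k|\le1+H^2(L_k-m_k)^2$ in \eqref{eq:var}.

(ii) We have $\mathcal V\le H\sum_kL_k$ and $\sum_k|L_k-m_k|\le(2+\log K)\sum_kL_k$. On our event, $\sum_kL_k\le2(L^\star+\Reg)+2H\iota$. Substitute these into \eqref{eq:var} and solve the resulting quadratic inequality.

(iii) We use the self-bounding argument \citep[see][]{zimmert2021}. By \eqref{eq:pdl} and the definition of $\mathcal Z$,
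\[
\sum_{k,x,a}\mu_k(x,a)\gap(x,a)\le\Reg+2\mathcal Z .
\]
By \eqref{eq:w}, $w^{\pi_k}(x,a)\le\mu_k(x,a)$ and $w^{\pi_k}(x,a^\star(x))\le\sum_{a\ne a^\star(x)}\mu_k(x,a)$. So \eqref{eq:wbound} and Cauchy--Schwarz give
\[
\Reg\lesssim\iota H\sum_x\sum_{a\ne a^\star(x)}\sqrt{\sum_k\mu_k(x,a)}+\cE\le\sqrt{U(\Reg+2\mathcal Z)}+\cE .
\]
Solving for $\Reg$ proves the claim.
\end{proof}

\section{Efficient Implementation}\label{app:impl}

For each state-action pair, $\cP_k$ restricts the next-state distribution to the intersection of a box with the simplex. A linear function is maximized over this set by sorting its coefficients and assigning the mass greedily. Hence $B_k$ takes one backward dynamic program, each $u_k(x)$ takes another \citep{jin2020}, and $\ul u_k$ takes one forward pass. These require $\mathrm{poly}(H,S,A)$ arithmetic operations per episode.

With $f=\wh r_k+B_k$, the policy update at a state has the form
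\[
\pi_{k+1}(a)=\max\Big\{\frac1{AK},\ \pi_k(a)\exp\Big(\frac{f(a)-t}{\beta_k(a)}\Big)\Big\},
\]
where the scalar $t$ makes the entries sum to one. The sum is monotone in $t$, so $t$ is found by bisection. As is customary for mirror descent, the analysis treats this step as exact. The algorithm never needs to compute or estimate $\Psi(P)$.

\end{document}
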